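\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\up}[1]{#1{\uparrow}}
\newcommand{\down}[1]{#1{\downarrow}}
\newcommand{\Mod}{\mathrm{mod}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\IC}{\mathcal{IC}}

\title{Holes and the Existence of Stable Fixpoints on Finite Lattices,\\
with an Application to Disjunctive Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

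\begin{document}
\maketitle

\begin{abstract}
In approximation fixpoint theory (AFT), every deterministic approximating operator has a stable fixpoint, whereas a non-deterministic one may have none. We ask which forms of non-determinism preserve this guarantee, whatever deterministic operator they are combined with. We answer the question for finite lattices, symmetric operators whose values are convex and have a greatest element, and stable fixpoints computed on consistent pairs. The guarantee survives exactly when the set of elements admitted by the non-deterministic part has no \emph{hole}: a crown all of whose further meets fall outside that set. For finite propositional programs, this characterizes the positive disjunctive programs that have a three-valued stable model whichever normal rules are added to them. Recognizing these programs is PSPACE-complete. For an irredundant set of disjunctive facts, the condition is that no fact has more than two atoms and that an associated graph is chordal, and a model can then be found in polynomial time.
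\end{abstract}

\section{Introduction}\label{sec:intro}

A normal logic program need not have a two-valued stable model, but it always has a three-valued one. Approximation fixpoint theory (AFT)~\cite{DMT00} explains this algebraically: the stable operator is monotonic in the information order, and so it has a fixpoint. Every formalism that is captured by AFT inherits this guarantee.

Heyninck, Arieli and Bogaerts~\cite{HAB} extended AFT to non-deterministic operators in order to cover disjunctive information, and observed that the guarantee is then lost. Their witness is a program that goes back to Przymusinski~\cite{Prz}:
\begin{equation}\label{eq:prz}
p\lor q\lor r\leftarrow;\qquad p\leftarrow\lnot q;\qquad q\leftarrow\lnot r;\qquad r\leftarrow\lnot p.
\end{equation}
The familiar way of excluding such programs is to restrict negation, for instance by forbidding odd cycles. This gives up much of the point of a three-valued semantics, which is meant to cope with arbitrary recursion through negation.

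In this paper we restrict the non-determinism instead. The fact $p\lor q\lor r\leftarrow$ can be deprived of its three-valued stable models by adding normal rules. It turns out that the fact $p\lor q\leftarrow$ cannot. The two facts $p\lor q\leftarrow$ and $r\lor s\leftarrow$ together can, but this becomes impossible again once $q\lor r\leftarrow$ is added to them. This raises the following question:
\begin{quote}
\emph{Which forms of non-determinism are harmless, in the sense that a stable fixpoint exists whatever deterministic operator they are combined with?}
\end{quote}

We describe the non-deterministic part by the set $S$ of lattice elements that it admits. For a positive disjunctive program, this is its set of models. We show that there is just one kind of obstruction, a cyclic configuration in $S$ that we call a \emph{hole}. In~\eqref{eq:prz}, the hole is the hexagon formed by the non-empty proper subsets of $\{p,q,r\}$.

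Throughout, lattices and programs are finite, and programs are propositional and have no constraints. The algebraic results concern symmetric operators that are \emph{full}, meaning that their values are convex and have a greatest element. The operator $\IC_\cP$ of~\cite{HAB} is of this kind. Stable fixpoints are computed on consistent pairs, which is what makes them agree with three-valued stable models (Remark~\ref{rem:restricted}). Our contributions are as follows:

\begin{enumerate}
\item We show that all full symmetric operators that are deterministic modulo $S$ have a stable fixpoint iff $S$ has no hole, and we give an equivalent condition in terms of trees (Theorem~\ref{thm:main}).
\item We show that all full symmetric operators on a lattice have a stable fixpoint iff the comparability graph of the lattice is chordal (Theorem~\ref{thm:lattices}).
\item We call a positive disjunctive program \emph{robust} if each of its extensions by normal rules has a three-valued stable model. We show that robustness amounts to the absence of holes among its models (Theorem~\ref{thm:robust}), and that deciding it is PSPACE-complete (Theorem~\ref{thm:pspace}).
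\item We show that an irredundant set of disjunctive facts is robust iff each fact has at most two atoms and the complement of the graph of the two-atom facts is chordal (Theorem~\ref{thm:facts}). In that case, a three-valued stable model of any extension by normal rules can be computed in polynomial time (Proposition~\ref{prop:poly}).
\item We determine the families of disjunctive heads that guarantee a three-valued stable model whatever conjunctions of literals are used as bodies. They are the families of pairwise intersecting pairs (Theorem~\ref{thm:heads}).
\end{enumerate}

\paragraph*{Relation with previous work on the existence of stable fixpoints}
The existence theorem of deterministic AFT~\cite{DMT00}, for symmetric operators on finite lattices, is the case of Theorem~\ref{thm:main} in which $S$ is the whole lattice. For non-deterministic operators, \cite{HAB} gives conditions under which the stable operator has non-empty values, and shows by~\eqref{eq:prz} that these do not yield a stable fixpoint. The closest question that we know of is \emph{super-coherence}~\cite{AFW}, which asks for a two-valued stable model under every addition of facts. To our knowledge, the existence of three-valued stable models under every addition of normal rules has not been characterized before.

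\paragraph*{Outline of this paper}
Section~\ref{sec:background} collects the required background. Section~\ref{sec:modulo} makes the question precise, and Section~\ref{sec:theory} answers it. Section~\ref{sec:dlp} applies the answer to logic programs. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Background and Preliminaries}\label{sec:background}

We review disjunctive logic programs (Section~\ref{sec:bg-dlp}), non-deterministic AFT (Section~\ref{sec:bg-aft}), and some facts on chordal graphs (Section~\ref{sec:bg-chordal}).

\begin{remark}
We use the following notation. $\langle\cL,\leq\rangle$ is a finite lattice with meet $\sqcap$, join $\sqcup$, and bounds $\bot$ and $\top$. We write $\up{x}=\{z\mid z\geq x\}$, $\down{x}=\{z\mid z\leq x\}$ and $\up{X}=\bigcup_{x\in X}\up{x}$. The set of minimal elements of $X$ is $\min X$. A set is \emph{meet-closed} if it contains $x\sqcap y$ whenever it contains $x$ and $y$. It is \emph{convex} if it contains everything that lies between two of its elements.
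\end{remark}

\subsection{Disjunctive Logic Programming}\label{sec:bg-dlp}

A \emph{disjunctive logic program} (dlp) $\cP$ is a finite set of rules
\[
\bigvee\Delta\ \leftarrow\ \bigwedge_{p\in\Theta}p\ \land\bigwedge_{q\in\Lambda}\lnot q,
\]
where $\Delta$, $\Theta$, $\Lambda$ are finite sets of atoms and the \emph{head} $\Delta$ is non-empty. (Such programs are called disjunctively normal in~\cite{HAB}.) A head is \emph{proper} if it has at least two atoms. A program is \emph{normal} if it has no proper heads, and \emph{positive} if it has no negative literals. A \emph{disjunctive fact} is a rule with an empty body. The atoms of $\cP$ form the set $\cA_\cP$.

Interpretations are subsets of a finite set $\cA\supseteq\cA_\cP$, which is $\cA_\cP$ unless stated otherwise. The set of two-valued models of $\cP$ is $\Mod(\cP)$; it always contains $\cA$. The \emph{reduct} $\cP^z$ is obtained by deleting the rules with $\Lambda\cap z\neq\emptyset$ and dropping the negative literals of the other rules.

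A three-valued interpretation is a pair $(x,y)$ with $x\subseteq y$, where $x$ holds the true atoms and $y$ the non-false ones. It is a \emph{three-valued stable model} of $\cP$~\cite{Prz} if it is minimal, under componentwise inclusion, among the three-valued models of the program in which each negative literal is replaced by its value in $(x,y)$. An interpretation $(x',y')$ is a model of that program iff true bodies have true heads and non-false bodies have non-false heads, that is, iff $x'\in\Mod(\cP^y)$ and $y'\in\Mod(\cP^x)$. Hence $(x,y)$ is a three-valued stable model iff
\begin{equation}\label{eq:stable}
x\in\min\Mod(\cP^y)\quad\text{and}\quad y\in\min\bigl(\Mod(\cP^x)\cap\up{x}\bigr).
\end{equation}
Indeed, necessity follows by comparing $(x,y)$ with pairs $(x',y)$ and $(x,y')$. Conversely, for a model $(x',y')$ below $(x,y)$, the first condition gives $x'=x$, and the second then gives $y'=y$.

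The \emph{well-founded model} of a normal program $\cN$ is a three-valued interpretation $(x,y)$, computable in polynomial time, in which $x$ is the least model of $\cN^y$ and $y$ is the least model of $\cN^x$~\cite{VG}. It is \emph{cumulative}: adding as facts some atoms that are true in it does not change it~\cite{Dix}.

\subsection{Approximation Fixpoint Theory}\label{sec:bg-aft}

Pairs are ordered by $(x,y)\leq_i(x',y')$ iff $x\leq x'$ and $y'\leq y$. A pair $(x,y)$ is \emph{consistent} if $x\leq y$. Subsets of $\cL$ are compared by the Smyth and Hoare orders: $X\preceq^S Y$ if each element of $Y$ is above an element of $X$, and $X\preceq^H Y$ if each element of $X$ is below an element of $Y$.

A \emph{non-deterministic approximating operator} (ndao) $\cO$~\cite{HAB} assigns to each pair a non-empty set $\cO_l(x,y)$ of lower bounds and a non-empty set $\cO_u(x,y)$ of upper bounds. We only consider \emph{symmetric} ndaos, for which $\cO_u(x,y)=\cO_l(y,x)$. For these, the requirements of~\cite{HAB} reduce to the following one: if $(x,y)\leq_i(x',y')$, then
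\[
\cO_l(x,y)\preceq^S\cO_l(x',y')\quad\text{and}\quad\cO_l(x,y)\preceq^H\cO_l(x',y').
\]
When all values are singletons, $\cO_l$ is given by a map $T:\cL^2\to\cL$ that is monotonic in its first argument and anti-monotonic in its second. We call such a map a \emph{deterministic approximator}.

\begin{definition}
A symmetric ndao $\cO$ is \emph{full} if every set $\cO_l(x,y)$ is convex and has a greatest element.
\end{definition}

\begin{example}
For a dlp $\cP$, let $\mathcal{HD}_\cP(x,y)$ be the set of heads of the rules with $\Theta\subseteq x$ and $\Lambda\cap y=\emptyset$. The symmetric ndao $\IC_\cP$ of~\cite{HAB}, on the lattice $\wp(\cA)$, is given by
\[
\IC^l_\cP(x,y)=\Bigl\{w\subseteq\bigcup\mathcal{HD}_\cP(x,y)\ \Big|\ w\cap\Delta\neq\emptyset\text{ for all }\Delta\in\mathcal{HD}_\cP(x,y)\Bigr\}.
\]
This set is convex and its greatest element is $\bigcup\mathcal{HD}_\cP(x,y)$, so $\IC_\cP$ is full. If $\cP$ is normal, all values are singletons.
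\end{example}

\begin{definition}\label{def:stable}
A consistent pair $(x,y)$ is a \emph{stable fixpoint} of $\cO$ if
\[
x\in\min\{w\leq y\mid w\in\cO_l(w,y)\}\quad\text{and}\quad y\in\min\{w\geq x\mid w\in\cO_u(x,w)\}.
\]
\end{definition}

This is the definition of~\cite{HAB}, applied to the restriction of $\cO$ to consistent pairs. That restriction is also made in~\cite{HB} and, for deterministic operators, in~\cite{DMT04}.

\begin{remark}\label{rem:restricted}
Call a stable fixpoint \emph{unrestricted} if it is defined without the conditions $w\leq y$ and $w\geq x$. The difference matters. For $\cP=\{p\lor q\leftarrow;\ q\leftarrow\lnot q\}$, the pair $(\{p\},\{p,q\})$ satisfies~\eqref{eq:stable}. It is not an unrestricted stable fixpoint of $\IC_\cP$, since $\{q\}\in\IC^u_\cP(\{p\},\{q\})$. The correspondence with three-valued stable models in~\cite[Theorem~4]{HAB} therefore needs the restriction, and we derive it in that form below (Example~\ref{ex:programs}). Remark~\ref{rem:unrestricted} answers our question for consistent unrestricted stable fixpoints.
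\end{remark}

\subsection{Chordal Graphs}\label{sec:bg-chordal}

A graph is \emph{chordal} if it has no induced cycle of length at least four. A \emph{subtree} of a tree is a non-empty connected set of nodes. We use the following classical facts on finite graphs~\cite{Gav,Gol}.

\begin{enumerate}
\item[(G1)] Pairwise intersecting subtrees of a tree have a common node.
\item[(G2)] The intersection graph of a family of subtrees of a tree is chordal.
\item[(G3)] The maximal cliques of a chordal graph are the nodes of a tree in which, for each vertex, the cliques containing that vertex form a subtree.
\item[(G4)] Chordal graphs can be recognized, and their maximal cliques listed, in polynomial time.
\end{enumerate}

\section{Operators with a Fixed Non-Deterministic Part}\label{sec:modulo}

In this section we first show that stable fixpoints depend only on pre-fixpoints (Section~\ref{sec:prefix}). We then use this to separate the non-deterministic part of an operator from its deterministic part (Section~\ref{sec:systems}).

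\subsection{Stable Fixpoints and Pre-Fixpoints}\label{sec:prefix}

For a symmetric ndao $\cO$ and $z\in\cL$, let
\[
M_\cO(z)=\{w\in\cL\mid\cO_l(w,z)\preceq^S\{w\}\}
\]
be the set of pre-fixpoints of $\cO_l(\cdot,z)=\cO_u(z,\cdot)$. It contains $\top$ and grows with $z$. Minimal pre-fixpoints are known to be minimal fixpoints~\cite{PT,HAB}. Fullness lets us carry this over to the elements above a given lower bound.

\begin{proposition}\label{prop:prefix}
Let $\cO$ be a full symmetric ndao. A pair $(x,y)$ is a stable fixpoint of $\cO$ iff $x\in\min M_\cO(y)$ and $y\in\min(M_\cO(x)\cap\up{x})$.
\end{proposition}

\begin{proof}
Let $a,z\in\cL$ be such that $\{a\}\preceq^H\cO_l(w,z)$ for all $w\geq a$. We claim that
\begin{equation}\label{eq:claim}
\min(M_\cO(z)\cap\up{a})=\min\{w\geq a\mid w\in\cO_l(w,z)\}.
\end{equation}
Fixpoints are pre-fixpoints and $\cL$ is finite, so it suffices to show that each $w$ on the left is a fixpoint. Take $v\in\cO_l(w,z)$ with $v\leq w$. The greatest element of $\cO_l(w,z)$ is above both $v$ and $a$, so $v'=v\sqcup a$ belongs to $\cO_l(w,z)$ by convexity. As $v'\leq w$, we have $\cO_l(v',z)\preceq^S\cO_l(w,z)$. Hence $v'\in M_\cO(z)\cap\up{a}$, and so $v'=w$.

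Both sides of the proposition imply $x\leq y$. By~\eqref{eq:claim} with $a=\bot$ and $z=y$, the two conditions on $x$ are equivalent. Suppose that they hold. Then $x\in\cO_l(x,y)\preceq^H\cO_l(w,x)$ for all $w\geq x$. So~\eqref{eq:claim} applies with $a=z=x$, and the two conditions on $y$ are equivalent.
\end{proof}

\subsection{Determinism Modulo a Set}\label{sec:systems}

\begin{definition}
Let $\top\in S\subseteq\cL$. A symmetric ndao $\cO$ is \emph{deterministic modulo $S$} if there is a deterministic approximator $T$ such that, for all $z\in\cL$,
\[
M_\cO(z)=\{w\in S\mid T(w,z)\leq w\}.
\]
\end{definition}

Intuitively, such an operator makes two demands. It requires membership in $S$, which may call for a choice, and it requires closure under $T$, which may be as non-monotonic as one likes.

\begin{example}\label{ex:programs}
A set $w$ has a subset in $\IC^l_\cP(w,z)$ iff it meets every head in $\mathcal{HD}_\cP(w,z)$. Thus $M_{\IC_\cP}(z)=\Mod(\cP^z)$. By~\eqref{eq:stable} and Proposition~\ref{prop:prefix}, the stable fixpoints of $\IC_\cP$ are the three-valued stable models of $\cP$. If $\cD$ is positive and $\cN$ is normal, then $\Mod((\cD\cup\cN)^z)=\Mod(\cD)\cap\Mod(\cN^z)$, so $\IC_{\cD\cup\cN}$ is deterministic modulo $\Mod(\cD)$.
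\end{example}

Our existence proof will repeatedly shrink $S$ and modify the operator. The following notions are suited to this.

\begin{definition}\label{def:system}
Let $S\subseteq\cL$.
\begin{itemize}
\item For $R\subseteq S$, let $\cl_S(R)=S\cap\{\bigsqcap B\mid\emptyset\neq B\subseteq R\}$. The set $R$ is \emph{closed in $S$} if $\cl_S(R)=R$.
\item If $S$ has a greatest element $t$, an \emph{$S$-system} is a monotonic map $M:S\to\wp(S)$ such that each $M(z)$ contains $t$ and is closed in $S$.
\item A \emph{stable pair} of $M$ is a pair $(x,y)\in S^2$ with $x\in\min M(y)$ and $y\in\min(M(x)\cap\up{x})$.
\end{itemize}
\end{definition}

The sets $\cl_S(R)$, $S\cap\up{a}$ and $S\cap\down{a}$ are closed in $S$. If $R$ is closed in $Q$ and $Q$ is closed in $S$, then $R$ is closed in $S$. For $Q\subseteq S$ and $z\in Q$, we write $M_Q(z)=M(z)\cap Q$. This defines a $Q$-system whenever $Q$ has a greatest element that lies in $M(z)$ for all $z\in Q$, and in particular whenever $t\in Q$.

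\begin{lemma}\label{lem:realize}
Let $\top\in S\subseteq\cL$.
\begin{enumerate}
\item If $\cO$ is a full symmetric ndao that is deterministic modulo $S$, then the restriction of $M_\cO$ to $S$ is an $S$-system, and its stable pairs are the stable fixpoints of $\cO$.
\item Every $S$-system arises in this way from some $\cO$.
\item If $\cL=\wp(\cA_\cD)$ and $S=\Mod(\cD)$ for a positive dlp $\cD$, then in Item~2 one can take $\cO=\IC_{\cD\cup\cN}$ for a normal program $\cN$ over $\cA_\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1. The pre-fixpoints of the monotonic map $T(\cdot,z)$ are meet-closed, so $M_\cO(z)$ is closed in $S$. The rest follows from Proposition~\ref{prop:prefix}, since $M_\cO(z)\subseteq S$ for all $z$.

Item 2. Let $M$ be an $S$-system. For $z\in\cL$, let $H(z)$ be the smallest meet-closed set that contains $\top$ and includes $M(s)$ for all $s\in S\cap\down{z}$. Then $H$ is monotonic, and $S\cap H(z)=M(z)$ for $z\in S$. Define
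\[
T(w,z)=\bigsqcap\bigl(H(z)\cap\up{w}\bigr),\qquad
\cO_l(w,z)=\up{\bigl(S\cap H(z)\cap\up{w}\bigr)}.
\]
Then $T$ is a deterministic approximator, and $T(w,z)\leq w$ iff $w\in H(z)$. The sets $\cO_l(w,z)$ are upward closed, contain $\top$, and shrink as $(w,z)$ increases in $\leq_i$. So they define a full symmetric ndao, and $M_\cO(z)=S\cap H(z)$.

Item 3. With $T$ as above, let $\cN$ have a rule with $\Delta=\{p\}$, $\Theta=w$ and $\Lambda=\cA_\cD\setminus z$ for all $w,z\subseteq\cA_\cD$ and $p\in T(w,z)$. A set $w'$ is a model of $\cN^{z'}$ iff $T(w,z)\subseteq w'$ for all $w\subseteq w'$ and $z\supseteq z'$, that is, iff $T(w',z')\subseteq w'$. Hence $\Mod((\cD\cup\cN)^{z'})=S\cap H(z')$.
\end{proof}

When the underlying set is meet-closed there is nothing to choose, and the classical construction of the well-founded fixpoint~\cite{DMT00,VG} applies.

\begin{lemma}\label{lem:det}
Let $Z$ be meet-closed with a greatest element, and let $M$ be a $Z$-system. For every stable pair $(x,y)$, the element $y$ is the least element of $M(x)$. Moreover, there is a stable pair $(x^*,y^*)$ such that $x^*\leq x$ for all stable pairs $(x,y)$.
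\end{lemma}

\begin{proof}
The set $Z$ is a finite lattice, each $M(z)$ has a least element $f(z)$, and $f$ is anti-monotonic. If $x\leq y$ and $x=f(y)$, then $f(x)\geq x$, so $\min(M(x)\cap\up{x})=\{f(x)\}$. The stable pairs are therefore the consistent pairs with $x=f(y)$ and $y=f(x)$. Let $x^*$ be the least fixpoint of $f\circ f$, and let $y^*=f(x^*)$. Since $y^*$ is a fixpoint of $f\circ f$ too, $x^*\leq y^*$. So $(x^*,y^*)$ is as required.
\end{proof}

\begin{remark}\label{rem:unrestricted}
For consistent \emph{unrestricted} stable fixpoints, this is the only case in which existence is guaranteed. By~\eqref{eq:claim} with $a=\bot$, they are the consistent pairs with $x\in\min M_\cO(y)$ and $y\in\min M_\cO(x)$. If $S$ is meet-closed, Lemma~\ref{lem:det} provides one. If $u,v\in S$ and $u\sqcap v\notin S$, consider the $S$-system $M(z)=\{\top\}\cup\{v\mid u\leq z\}\cup\{u\mid v\leq z\}$. The only pairs that meet the two minimality conditions are $(u,v)$ and $(v,u)$, and neither is consistent.
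\end{remark}

\section{Theory of Holes and Stable Fixpoints}\label{sec:theory}

We now answer the question of the introduction. Section~\ref{sec:holes} shows that holes are obstructions. Section~\ref{sec:trees} shows that sets without holes are organized along trees. Section~\ref{sec:existence} uses these trees to obtain a stable fixpoint, and Section~\ref{sec:lattices} treats operators of which only the lattice is fixed.

\subsection{Crowns and Holes}\label{sec:holes}

\begin{definition}\label{def:hole}
A \emph{crown} is a set $C=\{x_i,y_i\mid i\in\mathbb{Z}_n\}$ of $2n$ distinct elements, with $n\geq2$, whose only strict comparabilities are $x_i<y_i$ and $x_{i+1}<y_i$ for $i\in\mathbb{Z}_n$. A \emph{hole} of $S\subseteq\cL$ is a crown $C\subseteq S$ that is closed in $S$.
\end{definition}

A crown is thus a closed zigzag $x_0<y_0>x_1<y_1>\dots>x_0$. By transitivity, the crowns are exactly the induced cycles of length at least four in the comparability graph. A crown is a hole if taking meets produces no new element of $S$.

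Two observations will be used often. A hole of a set that is closed in $S$ is a hole of $S$. Also, a crown has no least element, so $\bigsqcap C\notin S$ for every hole $C$ of $S$. In particular, meet-closed sets have no holes.

\begin{example}\label{ex:holes}
We abbreviate $\{p,q\}$ by $pq$, and so on. The models of each of the following programs contain the hole shown.
\begin{itemize}
\item $\{p\lor q\lor r\leftarrow\}$: \quad $p\subset pq\supset q\subset qr\supset r\subset pr\supset p$.
\item $\{p\lor q\leftarrow;\ r\lor s\leftarrow\}$: \quad $pr\subset pqr\supset qr\subset qrs\supset qs\subset pqs\supset ps\subset prs\supset pr$.
\item $\{p\lor q\leftarrow;\ r\lor s\leftarrow p\land q\}$: \quad $p\subset pqr\supset q\subset pqs\supset p$.
\end{itemize}
The first crown is not a hole of $\wp(\{p,q,r\})$, because that set contains its meet $\emptyset$.
\end{example}

Around a hole, the lower and the upper bound can be made to chase each other: $x_i$ calls for the upper bound $y_i$, and $y_i$ calls for the lower bound $x_{i+1}$.

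\begin{proposition}\label{prop:necessity}
If $S$ has a greatest element and a hole, then some $S$-system has no stable pair.
\end{proposition}

\begin{proof}
Let $t$ be the greatest element and $C$ the hole. Define the $S$-system
\[
M(z)=\cl_S\bigl(\{t\}\cup\{y_i\mid x_i\leq z\}\cup\{x_{i+1}\mid y_i\leq z\}\bigr).
\]
Since $C$ is closed in $S$, we have $M(z)\subseteq C\cup\{t\}$. Suppose that $(x,y)$ is a stable pair. If $x\geq y_i$ for some $i$, then $x_{i+1}\in M(y)$ and $x_{i+1}<x$, contradicting the minimality of $x$. So $x=x_i$ for some $i$. As $M(x_i)=\{y_i,t\}$, we get $y=y_i$. But
\[
M(y_i)=\cl_S(\{t,y_i,y_{i+1},x_{i+1}\})\subseteq\up{x_{i+1}},
\]
so $x_i\notin M(y_i)$, a contradiction.
\end{proof}

\subsection{Tree-Like Sets}\label{sec:trees}

For a non-empty set $Q\subseteq\cL$ and $z\in Q$, let $\mu_Q(z)=\{m\in\min Q\mid m\leq z\}$. We omit the subscript when $Q$ is clear.

\begin{definition}\label{def:treelike}
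A non-empty set $Q\subseteq\cL$ is \emph{tree-like} if:
\begin{enumerate}
\item[(T1)] for all distinct $m,m'\in\min Q$, the set $Q\cap\up{m}\cap\up{m'}$ is meet-closed;
\item[(T2)] there is a tree with node set $\min Q$ in which every $\mu(z)$, $z\in Q$, is a subtree.
\end{enumerate}
\end{definition}

Think of $\min Q$ as the available choices. Condition (T1) says that no choice is left once two different ones have both been made. Condition (T2) says that making two choices commits one to all those that lie between them in the tree.

Let $\Gamma(Q)$ be the graph on $Q$ in which two distinct elements are adjacent iff they have a common lower bound in $Q$.

\begin{lemma}\label{lem:chordal}
Suppose that $Q$ satisfies (T1). Then $Q$ satisfies (T2) iff $\Gamma(Q)$ is chordal and each of its triangles has a common lower bound in $Q$.
\end{lemma}

\begin{proof}
$[\Rightarrow]$ The graph $\Gamma(Q)$ is the intersection graph of the subtrees $\mu(z)$. Apply (G1) and (G2).

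$[\Leftarrow]$ We show by induction on $k$ that each clique $\{z_1,\dots,z_k\}$ has a common lower bound in $Q$. For $k\leq3$ this is given. Let $k\geq4$. By the inductive hypothesis, for each $i$ there is an $m_i\in\min Q$ below all $z_j$ with $j\neq i$. If $m_1=m_2$, we are done. Otherwise $w=z_3\sqcap\dots\sqcap z_k$ belongs to $Q$ by (T1). The pairs $\{z_2,w\}$, $\{z_1,w\}$ and $\{z_1,z_2\}$ have the lower bounds $m_1$, $m_2$ and $m_3$, respectively. So $\{z_1,z_2,w\}$ is a clique of at most three elements, and a common lower bound of it is below all $z_j$.

It follows that the maximal cliques of $\Gamma(Q)$ are the sets $Q\cap\up{m}$ with $m\in\min Q$. Those containing $z$ correspond to the elements of $\mu(z)$. Hence (G3) yields (T2).
\end{proof}

\begin{proposition}\label{prop:trees}
A set $S\subseteq\cL$ has no hole iff every non-empty set of the form $S\cap\up{a}$, with $a\in\cL$, is tree-like.
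\end{proposition}

\begin{proof}
$[\Rightarrow]$ The set $Q=S\cap\up{a}$ is closed in $S$, so it has no hole.

Suppose that (T1) fails. Then there are distinct $m,m'\in\min Q$ and elements $z,z'\in Q$ above both, with $z\sqcap z'\notin Q$. The elements $z$ and $z'$ are incomparable, so $\{m,m',z,z'\}$ is a crown. Its only further meets are $z\sqcap z'$ and $m\sqcap m'$, and neither is in $Q$. So it is a hole, which is impossible.

Suppose that (T2) fails. By Lemma~\ref{lem:chordal}, $\Gamma(Q)$ has an induced cycle of length at least four, or a triangle without a common lower bound in $Q$. In both cases we have elements $y_i\in Q$, for $i\in\mathbb{Z}_n$ with $n\geq3$, such that consecutive ones have a common lower bound in $Q$, and
\begin{equation}\label{eq:two}
\text{for each $b\in Q$ there is an $i$ with }\{j\mid b\leq y_j\}\subseteq\{i-1,i\}.
\end{equation}
Let $x_i=y_{i-1}\sqcap y_i$ if this meet is in $Q$. Otherwise, let $x_i$ be any common lower bound of $y_{i-1}$ and $y_i$ in $Q$. By~\eqref{eq:two}, $x_i\leq y_j$ iff $j\in\{i-1,i\}$. Consequently $x_i\leq x_j$ implies $i=j$. Likewise $y_i\leq y_j$ implies $x_i,x_{i+1}\leq y_j$ and thus $i=j$, which also rules out $y_i\leq x_j$. So the $x_i$ and $y_i$ form a crown $C$.

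Let $\emptyset\neq B\subseteq C$ with $b=\bigsqcap B\in Q$. By~\eqref{eq:two}, $B\subseteq\{y_{i-1},x_i,y_i\}$ for some $i$. Then either $b\in B$, or $b=y_{i-1}\sqcap y_i=x_i$. So $C$ is a hole of $Q$, which is again impossible.

\smallskip\noindent
$[\Leftarrow]$ Suppose that $C$ is a hole of $S$. Let $a=\bigsqcap C$, so that $a\notin S$, and let $Q=S\cap\up{a}\supseteq C$. Take a tree for $Q$ as in (T2). A node common to all $\mu(z)$, $z\in C$, would be equal to $a$, so there is none. By (G1), there are $u,v\in C$ such that $\mu(u)$ and $\mu(v)$ are disjoint. They lie on different sides of some edge $\{m,m'\}$ of the tree.

Let $Z=Q\cap\up{m}\cap\up{m'}$. For $z\in C\setminus Z$, the subtree $\mu(z)$ lies entirely on one side of that edge. Comparable elements of $C\setminus Z$ have nested subtrees, which therefore lie on the same side. Since $u,v\in C\setminus Z$, removing $Z$ disconnects the cycle $C$.

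On the other hand, $C\cap Z$ is meet-closed, by (T1) and because $C$ is closed in $S$. So $C\cap Z$ is empty or has a least element. In the latter case it consists of that element and some of its two neighbours on the cycle. Removing such a set leaves the cycle connected, a contradiction.
\end{proof}

\subsection{Existence of Stable Fixpoints}\label{sec:existence}

We now prove the converse of Proposition~\ref{prop:necessity}. The plan is to cut $S$ at a leaf of its tree into two smaller sets, whose intersection $Z$ is meet-closed. By induction, both sets have stable pairs. The difficulty is that the lower bound of a stable pair of one set may fail to be minimal because of an element of the other. We show that if this always happens, then the well-founded pair of $Z$ is stable in both sets at once. For this, the inductive hypothesis is applied to a modified system, in which no stable pair has a lower bound strictly above that of the well-founded pair.

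\begin{proposition}\label{prop:sufficiency}
If $S$ has a greatest element and no hole, then every $S$-system has a stable pair.
\end{proposition}

\begin{proof}
We use induction on $|S|$. Let $t$ be the greatest element of $S$, and let $M$ be an $S$-system. The inductive hypothesis applies to every proper subset of $S$ that is closed in $S$ and has a greatest element. We distinguish three cases.

\smallskip\noindent
\emph{Case 1: $M(t)\neq S$.} Let $Q=M(t)$. By induction, $M_Q$ has a stable pair. Since $M(z)\subseteq Q$ for all $z$, it is a stable pair of $M$.

\smallskip\noindent
\emph{Case 2: $M(t)=S$, and $S$ has a least element $m$.} Choose $u\in\min M(m)$. If $u=t$, then $(m,t)$ is a stable pair. (This covers $|S|=1$.) Otherwise, let $Q=S\cap\down{u}$. By monotonicity, $u\in M(z)$ for all $z$, so $M_Q$ is a $Q$-system. By induction it has a stable pair. As $Q$ is downward closed in $S$, this is a stable pair of $M$.

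\smallskip\noindent
\emph{Case 3: $M(t)=S$, and $S$ has at least two minimal elements.} By Proposition~\ref{prop:trees} with $a=\bot$, the set $S$ is tree-like. Let $m$ be a leaf of its tree and $m'$ the neighbour of $m$. Define
\[
S_1=S\cap\up{m},\qquad S_2=S\cap\up{\bigl((\min S)\setminus\{m\}\bigr)},\qquad Z=S_1\cap S_2.
\]
The sets $S_1$ and $S_2$ are proper subsets of $S$, they are upward closed in $S$, and their union is $S$. A subtree that contains $m$ and another node contains $m'$. Hence $Z=S\cap\up{m}\cap\up{m'}$, which is meet-closed by (T1).

Clearly $S_1$ is closed in $S$. So is $S_2$: if $\emptyset\neq B\subseteq S_2$ and $\bigsqcap B\in S\setminus S_2$, then $\bigsqcap B\geq m$. This gives $B\subseteq Z$ and thus $\bigsqcap B\geq m'$, contradicting $\bigsqcap B\notin S_2$.

Suppose towards a contradiction that $M$ has no stable pair. Let $(x^*,y^*)$ be the stable pair of $M_Z$ given by Lemma~\ref{lem:det}. Fix $k\in\{1,2\}$, and write $N=M_{S_k}$.

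\smallskip\noindent
\emph{Claim 1. Every stable pair $(x,y)$ of $N$ is a stable pair of $M_Z$.}

Since $S_k$ is upward closed in $S$, we have $y\in\min(M(x)\cap\up{x})$. If $x\notin Z$, then no element of $S_{3-k}$ is below $x$, because $S_{3-k}$ is upward closed in $S$. Then $x\in\min M(y)$, and $(x,y)$ is a stable pair of $M$, contrary to our assumption. So $x\in Z$ and hence $y\in Z$. As $Z\subseteq S_k$, both minimality conditions pass from $N$ to $M_Z$.

\smallskip\noindent
\emph{Claim 2. $(x^*,y^*)$ is a stable pair of $N$.}

Define an $S_k$-system by
\[
N'(z)=\begin{cases}
\cl_{S_k}(N(z)\cup\{x^*\})&\text{if }z>x^*,\\
N(z)&\text{otherwise.}
\end{cases}
\]
By induction, $N'$ has a stable pair $(x,y)$. We cannot have $x>x^*$, since then $y>x^*$ and $x^*\in N'(y)$, contradicting the minimality of $x$. Hence $N'(x)=N(x)$, and $y\in\min(N(x)\cap\up{x})$.

Next we show that $x\in N(y)$. If not, then $N'(y)\neq N(y)$, so $y>x^*$ and $x^*\notin N(y)$. Moreover, $x$ is the meet of a subset of $N(y)\cup\{x^*\}$. That subset contains $x^*$, because $N(y)$ is closed in $S_k$. So $x\leq x^*$, and therefore $y\in N(x)\subseteq N(x^*)$. Since $y>x^*$, we also have $y\in Z$, and so $y\in M_Z(x^*)$. The least element of $M_Z(x^*)$ is $y^*$, so $y^*\leq y$. But then $x^*\in N(y^*)\subseteq N(y)$, a contradiction.

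Thus $x\in N(y)\subseteq N'(y)$, so $x\in\min N(y)$, and $(x,y)$ is a stable pair of $N$. By Claim~1 and Lemma~\ref{lem:det}, $x\geq x^*$. Since $x>x^*$ was excluded, $x=x^*$, and Lemma~\ref{lem:det} gives $y=y^*$. This proves Claim~2.

\smallskip
Claim~2 holds for both values of $k$, and $S=S_1\cup S_2$. So no element of $M(y^*)$ is strictly below $x^*$, and no element of $M(x^*)\cap\up{x^*}$ is strictly below $y^*$. Hence $(x^*,y^*)$ is a stable pair of $M$, contradicting our assumption.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\cL$ be a finite lattice and $\top\in S\subseteq\cL$. The following are equivalent:
\begin{enumerate}
\item Every full symmetric ndao that is deterministic modulo $S$ has a stable fixpoint (in the sense of Definition~\ref{def:stable}).
\item $S$ has no hole.
\item $S\cap\up{a}$ is tree-like for every $a\in\cL$.
\end{enumerate}
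\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realize}, Item~1 says that every $S$-system has a stable pair. This is equivalent to Item~2 by Propositions~\ref{prop:necessity} and~\ref{prop:sufficiency}. Items~2 and~3 are equivalent by Proposition~\ref{prop:trees}.
\end{proof}

\subsection{Lattices That Guarantee a Stable Fixpoint}\label{sec:lattices}

So far, the non-deterministic part was fixed. If only the lattice is fixed, meets are no longer of any help, and every crown becomes an obstruction.

\begin{theorem}\label{thm:lattices}
Let $\cL$ be a finite lattice. Every full symmetric ndao on $\cL$ has a stable fixpoint iff $\cL$ contains no crown, that is, iff the comparability graph of $\cL$ is chordal.
\end{theorem}

\begin{proof}
The maps $M_\cO$ of full symmetric ndaos are exactly the monotonic maps $M:\cL\to\wp(\cL)$ with $\top\in M(z)$ for all $z$. Indeed, given such an $M$, take $\cO_l(w,z)=\up{(M(z)\cap\up{w})}$, as in Lemma~\ref{lem:realize}.

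Let $e(x)=\cL\setminus\up{x}$. This is an order embedding of $\cL$ into the lattice $\wp(\cL)$. Let $S$ be its image. If $\bigcap_{b\in B}e(b)=e(x)$, then $\up{B}=\up{x}$, and so $x\in B$. Hence every subset of $S$ is closed in $S$. Under $e$, the $S$-systems thus correspond to the maps $M$ above, and the holes of $S$ correspond to the crowns of $\cL$. The theorem now follows from Propositions~\ref{prop:prefix}, \ref{prop:necessity} and~\ref{prop:sufficiency}.
\end{proof}

\begin{example}
Chains contain no crown, and neither does a lattice that consists of $\bot$, $\top$ and an antichain. A powerset lattice contains a crown iff it has at least three atoms.
\end{example}

\section{Application to Disjunctive Logic Programming}\label{sec:dlp}

We first translate Theorem~\ref{thm:main} to programs (Section~\ref{sec:robust}). We then derive syntactic characterizations for facts (Section~\ref{sec:facts}) and for heads (Section~\ref{sec:heads}), and determine the complexity of the general case (Section~\ref{sec:complexity}).

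\subsection{Robust Programs}\label{sec:robust}

\begin{definition}
A positive dlp $\cD$ is \emph{robust} if $\cD\cup\cN$ has a three-valued stable model for every normal program $\cN$.
\end{definition}

Note that $\cN$ may use new atoms and may have atoms of $\cD$ in its heads.

\begin{theorem}\label{thm:robust}
A positive dlp $\cD$ is robust iff $\Mod(\cD)\subseteq\wp(\cA_\cD)$ has no hole. If $\cD$ is not robust, this is witnessed by a normal program over $\cA_\cD$.
\end{theorem}

\begin{proof}
Let $S=\Mod(\cD)$. If $S$ has a hole, then Proposition~\ref{prop:necessity}, Lemma~\ref{lem:realize} and Example~\ref{ex:programs} provide a witness over $\cA_\cD$.

Suppose that $S$ has no hole, and let $\cN$ be normal. Let $\cA=\cA_\cD\cup\cA_\cN$ and $S'=\{z\subseteq\cA\mid z\cap\cA_\cD\in S\}$. Fix $a\subseteq\cA$. The set $Q=S\cap\up{(a\cap\cA_\cD)}$ is tree-like by Theorem~\ref{thm:main}. The minimal elements of $S'\cap\up{a}$ correspond bijectively to those of $Q$, via $m\mapsto m\cup a$. For $z\in S'\cap\up{a}$, we have $m\cup a\subseteq z$ iff $m\subseteq z\cap\cA_\cD$. So $S'\cap\up{a}$ inherits (T1) and (T2) from $Q$. By Example~\ref{ex:programs} and Theorem~\ref{thm:main}, applied to $S'$, the program $\cD\cup\cN$ has a three-valued stable model.
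\end{proof}

\begin{example}
By Example~\ref{ex:holes}, $\{p\lor q\leftarrow;\ r\lor s\leftarrow\}$ is not robust. A small witness is
\[
q\leftarrow\lnot s;\qquad s\leftarrow\lnot p;\qquad p\leftarrow\lnot r;\qquad r\leftarrow\lnot q.
\]
Suppose that $(x,y)$ satisfies~\eqref{eq:stable} for the union $\cP$. By symmetry we may assume $p,r\in x$. Then $s$ is a fact of neither $\cP^y$ nor $\cP^x$, so minimality gives first $s\notin x$ and then $s\notin y$. Hence $q\in x$. As $p$ is not a fact of $\cP^y$, the set $x\setminus\{p\}$ is a model of $\cP^y$, a contradiction.
\end{example}

Theorem~\ref{thm:robust} also gives a sufficient condition for programs that use negation in their disjunctive rules. For a dlp $\cP$, let $\cP^+$ be the positive program obtained by replacing, in each rule $\rho$ with $\Lambda_\rho\neq\emptyset$, the negative literals by a single new atom $e_\rho$.

\begin{corollary}\label{cor:general}
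If $\Mod(\cP^+)$ has no hole, then $\cP$ has a three-valued stable model.
\end{corollary}

\begin{proof}
Let $\mathcal{R}$ consist of $\cP^+$ and the normal rules $e_\rho\leftarrow\bigwedge_{q\in\Lambda_\rho}\lnot q$. By Theorem~\ref{thm:robust}, $\mathcal{R}$ has a three-valued stable model $(x,y)$. Write $\bar w=w\cap\cA_\cP$, and let $E(z)$ be the set of the new atoms $e_\rho$ with $\Lambda_\rho\cap z=\emptyset$. Every model $w$ of $\mathcal{R}^z$ satisfies $E(z)\subseteq w$ and $\bar w\in\Mod(\cP^{\bar z})$. Conversely, if $v\subseteq\cA_\cP$ is a model of $\cP^{\bar z}$, then $v\cup E(z)$ is a model of $\mathcal{R}^z$.

If $v\subseteq\bar x$ is a model of $\cP^{\bar y}$, then $v\cup E(y)=x$ by the minimality of $x$. So $\bar x\in\min\Mod(\cP^{\bar y})$ and $x=\bar x\cup E(y)$. Now let $v$ be a model of $\cP^{\bar x}$ with $\bar x\subseteq v\subseteq\bar y$. Since $E(y)\subseteq E(x)$, we have $x\subseteq v\cup E(x)\subseteq y$. The minimality of $y$ gives $v=\bar y$. Thus $(\bar x,\bar y)$ satisfies~\eqref{eq:stable}.
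\end{proof}

\subsection{Disjunctive Facts}\label{sec:facts}

A set $\cD$ of disjunctive facts is \emph{irredundant} if no head properly includes another. This can always be achieved by deleting facts, without changing the models. Let $G_\cD$ be the graph on $\cA_\cD$ in which distinct atoms $p,q$ are adjacent iff $\{p,q\}$ is \emph{not} a head.

\begin{theorem}\label{thm:facts}
An irredundant set $\cD$ of disjunctive facts is robust iff every head has at most two atoms and $G_\cD$ is chordal.
\end{theorem}

\begin{proof}
An atom that is a head by itself occurs in no other head, belongs to all models, and is adjacent to all other atoms. Deleting it affects neither the existence of holes nor chordality. So we may assume that all heads are proper.

The set $S=\Mod(\cD)$ is upward closed, so every $S\cap\up{a}$ satisfies (T1). Call a set of atoms \emph{free} if it includes no head. The free sets are the complements of the models. Thus (T2) for $S\cap\up{a}$ says the following: the maximal free subsets of $\cA_\cD\setminus a$ are the nodes of a tree in which, for each free subset of $\cA_\cD\setminus a$, the nodes including it form a subtree. By Theorems~\ref{thm:main} and~\ref{thm:robust}, $\cD$ is robust iff this holds for all $a$.

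$[\Rightarrow]$ Take $a=\emptyset$. For each atom $p$, the nodes containing $p$ form a subtree $\tau_p$. Distinct atoms $p,q$ are adjacent iff $\{p,q\}$ is free, iff $\tau_p$ meets $\tau_q$. So $G_\cD$ is chordal by (G2). By irredundancy, a head with three or more atoms would be a clique of $G_\cD$. By (G1) it would then be included in a free set, which is absurd.

$[\Leftarrow]$ The free sets are now the cliques of $G_\cD$. The subgraph induced on $\cA_\cD\setminus a$ is chordal, so (G3) provides a tree. This tree is as required, since a non-empty intersection of subtrees is a subtree.
\end{proof}

By (G4), this condition can be tested in polynomial time.

\begin{example}
For $\{p\lor q\leftarrow;\ r\lor s\leftarrow\}$, the graph $G_\cD$ is a four-cycle. Adding $q\lor r\leftarrow$ turns it into a path, so the larger program is robust. The program that has a fact $p\lor q\leftarrow$ for all distinct $p,q$ in some set, and so expresses that at most one of these atoms is false, is robust because $G_\cD$ has no edges.
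\end{example}

For robust sets of facts, reasoning by cases is enough to find a model. Below, $\cN\cup m$ is the program $\cN$ with the atoms of $m$ added as facts.

\begin{proposition}\label{prop:poly}
Let $\cD$ be a robust set of disjunctive facts and $\cN$ a normal program. For some minimal model $m$ of $\cD$, the well-founded model of $\cN\cup m$ is a three-valued stable model of $\cD\cup\cN$. Such a model can be found in time polynomial in the size of $\cD\cup\cN$.
\end{proposition}

\begin{proof}
Take a tree on the minimal models of $\cD$ as in (T2). For a node $m$, let $W(m)=(x_m,y_m)$ be the well-founded model of $\cN\cup m$. Every superset of $m$ satisfies $\cD$. So $W(m)$ satisfies the second condition of~\eqref{eq:stable} for $\cD\cup\cN$, and $x_m$ is a model of $(\cD\cup\cN)^{y_m}$. The first condition therefore fails iff there is a node $s$ such that the least model of $\cN^{y_m}\cup s$ is a proper subset of $x_m$. We call such an $s$ an \emph{objection} to $W(m)$.

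Suppose that every $W(m)$ has an objection. Partition the tree into \emph{blocks}, the maximal subtrees on which $W$ is constant. Consider a block $K$ with value $(x,y)$, and an objection $s$ to that value. Then $s\notin K$, since for each node $m\in K$ the least model of $\cN^y\cup m$ is $x$. The node $s$ and the nodes of $K$ are subsets of $x$. By (T2), so are all nodes on the path from $K$ to $s$. Let $K$ select the edge by which this path leaves it.

There are fewer edges between blocks than there are blocks. So some edge $\{u,v\}$ is selected from both ends, which gives $v\subseteq x_u$ and $u\subseteq x_v$. By cumulativity, both $W(u)$ and $W(v)$ equal the well-founded model of $\cN\cup u\cup v$. This contradicts the fact that $u$ and $v$ lie in different blocks.

For the time bound, make $\cD$ irredundant and set aside its one-atom facts. By the proof of Theorem~\ref{thm:facts}, the minimal models are then the complements of the maximal cliques of a chordal graph, and by (G4) they can be listed in polynomial time. It remains to compute each $W(m)$ and to test each node as an objection to it.
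\end{proof}

\subsection{Disjunctive Heads}\label{sec:heads}

We now fix only the proper heads, and allow them any number of rules with any conjunctions of literals as bodies.

\begin{theorem}\label{thm:heads}
Let $\cH$ be a finite family of proper heads. Every dlp whose proper heads all belong to $\cH$ has a three-valued stable model iff each member of $\cH$ has exactly two atoms and any two members intersect.
\end{theorem}

\begin{proof}
$[\Rightarrow]$ By Theorem~\ref{thm:facts}, neither a single fact with three or more atoms nor a pair of disjoint two-atom facts is robust.

$[\Leftarrow]$ Let $\cP$ be such a program and $S=\Mod(\cP^+)$. By Corollary~\ref{cor:general}, it suffices to refute the existence of a hole $C=\{x_i,y_i\mid i\in\mathbb{Z}_n\}$ of $S$. The sets $\bigcap C$, $\bigcap_i y_i$, and $x_i\cap x_j$ for $i\neq j$ do not belong to $C$, so they are not models. An intersection of models of a positive program can only violate rules with a proper head. This has two consequences:
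\begin{enumerate}
\item[(a)] The set $\bigcap_i y_i$ is disjoint from some member of $\cH$. As the members intersect pairwise, it includes no member of $\cH$.
\item[(b)] For $i\neq j$, some member of $\cH$ consists of an atom of $x_i\setminus x_j$ and an atom of $x_j\setminus x_i$. This is the head of a rule violated by $x_i\cap x_j$.
\end{enumerate}
If $n=2$, the member given by (b) is included in $x_0\cup x_1\subseteq y_0\cap y_1$, contradicting (a). So $n\geq3$.

A family of pairwise intersecting pairs either has a common atom or consists of the three pairs of a three-element set $V$. If $q$ is a common atom, (b) says that exactly one of any two sets $x_i,x_j$ contains $q$. This is impossible for $n\geq3$.

In the other case, (b) says that the sets $x_i\cap V$ are pairwise incomparable. So $n=3$, and they are the three pairs or the three singletons of $V$. If they are the pairs, then every $y_i$ includes $V$, contradicting (a). If they are the singletons, take a rule violated by $\bigcap C$. Its body holds in every $x_i$, so its head, a two-element subset of $V$, meets all three singletons. This is impossible as well.
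\end{proof}

\subsection{The Complexity of Robustness}\label{sec:complexity}

For positive programs with bodies, holes can be long enough to encode computations.

\begin{theorem}\label{thm:pspace}
Deciding whether a positive dlp is robust is PSPACE-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} By Theorems~\ref{thm:main} and~\ref{thm:robust} and Lemma~\ref{lem:chordal}, $\cD$ is not robust iff, for some $a\subseteq\cA_\cD$ and $Q=\Mod(\cD)\cap\up{a}$, one of the following holds: (T1) fails, some triangle of $\Gamma(Q)$ has no common lower bound in $Q$, or $\Gamma(Q)$ is not chordal. The first two conditions, and adjacency in $\Gamma(Q)$, can be tested in polynomial space by enumeration. A graph is not chordal iff some vertex $v$ has two distinct non-adjacent neighbours that are joined by a path whose inner vertices are neither equal nor adjacent to $v$. Such a path can be guessed one vertex at a time, and Savitch's theorem applies.

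\emph{Hardness.} We first show that it is PSPACE-hard to decide whether a bipartite graph $G$ has a cycle, when both sides of $G$ are copies of $\{0,1\}^k$ and its edge relation $E$ is given by a Boolean circuit. This is a succinct form of a problem of Cook and McKenzie~\cite{CM}.

Take a deterministic polynomial-space machine and an input. Equip the machine with a step counter, and let it run until the counter is full, ending in one fixed configuration $c_{\mathrm{acc}}$ iff it accepts. Encode configurations by strings in $\{0,1\}^k$, and let $\sigma$ be the partial successor function. Since $\sigma$ increases the counter, the edges $\{c,\sigma(c)\}$ form a forest, and each tree of it has exactly one string on which $\sigma$ is undefined. So the initial configuration $c_0$ is connected to $c_{\mathrm{acc}}$ iff the machine accepts. Now put $\sigma(c_{\mathrm{acc}})=c_0$, and let $E(c,d)$ hold iff $\sigma(d)$ is defined and $c\in\{d,\sigma(d)\}$. Up to isolated vertices, $G$ is obtained by adding the edge $\{c_{\mathrm{acc}},c_0\}$ to the forest and subdividing all edges. It has a cycle iff the machine accepts.

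Next we encode $G$ by a program. Let $\cA$ consist of atoms $l$, $r$, $u_i$, $\bar u_i$, $v_i$, $\bar v_i$ ($1\leq i\leq k$), and one atom for each gate of the circuit, which we take to have fan-in at most two. Define
\begin{align*}
\mathit{left}(c)&=\{l\}\cup\{u_i\mid c_i=1\}\cup\{\bar u_i\mid c_i=0\},\\
\mathit{right}(d)&=\{r\}\cup\{v_i\mid d_i=1\}\cup\{\bar v_i\mid d_i=0\},\\
\mathit{edge}(c,d)&=\mathit{left}(c)\cup\mathit{right}(d)\cup\{g\mid\text{gate $g$ is true on input }(c,d)\}.
\end{align*}
Let $\Phi$ be a set of clauses of polynomial size that expresses the following:
\begin{itemize}
\item $l$ or $r$ holds.
\item If $l$ holds, then exactly one of $u_i,\bar u_i$ holds for each $i$, and otherwise neither does. The same goes for $r$ and $v_i,\bar v_i$.
\item If $l$ and $r$ both hold, then each gate has the value determined by its inputs and the output gate is true. Otherwise all gates are false.
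\end{itemize}
The models of $\Phi$ are the sets $\mathit{left}(c)$, the sets $\mathit{right}(d)$, and the sets $\mathit{edge}(c,d)$ for which $E(c,d)$ holds. The only strict inclusions among them are those between a vertex and an incident edge.

Let $\cD$ consist of the clauses $\gamma\lor p$ with $\gamma\in\Phi$ and $p\in\cA$. Each has a positive literal and can thus be written as a positive rule. The models of $\cD$ are those of $\Phi$ together with $\cA$. No crown contains the greatest element $\cA$, so the crowns of $\Mod(\cD)$ are given by the vertices and edges of the cycles of $G$. Each such crown is downward closed in $\Mod(\cD)$, and is hence a hole. By Theorem~\ref{thm:robust}, $\cD$ is robust iff $G$ has no cycle. Since PSPACE is closed under complement, hardness follows.
\end{proof}

\section{Related Work}\label{sec:related}

Non-deterministic operators were brought into AFT by Pelov and Truszczy\'nski~\cite{PT}. We have used the theory of Heyninck, Arieli and Bogaerts~\cite{HAB}, which was developed further in~\cite{HB,Hey}. Killen, You and Heyninck~\cite{KYH} give an alternative account of stable revision, which studies disjunctive semantics through normal knowledge bases and captures three-valued stable models. These works are mainly concerned with defining and representing semantics. We keep the semantics fixed and determine when it is guaranteed to be non-empty. A complementary approach is to relax the semantics, as is done with semi-equilibrium models~\cite{Ame,HB}.

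Deciding whether a dlp has a three-valued stable model is $\Sigma^p_2$-complete~\cite{EG}. The standard sufficient conditions, local stratification~\cite{Prz} and the absence of odd cycles (see~\cite{AFW}), even yield two-valued stable models, but they restrict recursion through negation. The conditions of Section~\ref{sec:dlp} do not. Alviano, Faber and Woltran~\cite{AFW} showed that super-coherence of dlps is $\Pi^p_3$-complete. Every positive dlp is super-coherent, so that notion does not separate the programs classified here. Our $S$-systems are modelled on two well-known properties of reducts that are recalled in~\cite[Section~2]{AFW}: their sets of models grow with the interpretation and, for normal programs, are closed under intersection.

Theorem~\ref{thm:lattices} belongs to the tradition of converses to fixpoint theorems, such as Davis's converse to Tarski's theorem~\cite{Dav}. Crowns are classical obstructions in the fixpoint theory of ordered sets. The nearest result that we know is due to Walker~\cite{Wal}: every non-empty-valued map on a finite poset that is monotonic in both the Smyth and the Hoare order has a fixpoint iff the poset is dismantlable by irreducible elements. Every finite poset with a greatest element is dismantlable in that sense, so Walker's criterion does not distinguish between the sets considered here. In our setting, the failures come from the minimality conditions that link the two bounds.

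Condition (T2) adapts the join trees of acyclic database schemes, and the equivalence used in the proof of Theorem~\ref{thm:facts} is the known one between having a join tree and being conformal and chordal~\cite{BFMY}. What is new is the connection of these notions with stable fixpoints. The graph condition of Theorem~\ref{thm:facts} also appears in Fr\"oberg's characterization of the edge ideals with a linear resolution~\cite{Fro}, which suggested it to us.

\section{Summary, Conclusion, and Future Work}\label{sec:conclusion}

For full symmetric operators on finite lattices, we have determined how far the existence theorem of deterministic AFT extends when a fixed non-deterministic part is added. Przymusinski's program exhibits one hole, every hole gives rise to a counterexample, and there is no counterexample without one. Table~\ref{tab:summary} collects the characterizations.

\begin{table}[h]
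\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.6cm}p{3.2cm}p{3.5cm}l}
What is fixed & What varies & Existence is guaranteed iff & Result\\ \hline
A set $S$ with $\top\in S$ & Full symmetric ndaos, deterministic modulo $S$ & $S$ has no hole & Th.~\ref{thm:main}\\
A lattice & Full symmetric ndaos & It has no crown & Th.~\ref{thm:lattices}\\
A positive dlp & Added normal rules & Its models have no hole & Th.~\ref{thm:robust}\\
Irredundant facts $\cD$ & Added normal rules & Heads have at most two atoms and $G_\cD$ is chordal & Th.~\ref{thm:facts}\\
The proper heads & Bodies and normal rules & They are pairwise intersecting pairs & Th.~\ref{thm:heads}
\end{tabular}
\caption{Guaranteed existence of stable fixpoints and three-valued stable models, for finite lattices and finite programs.}
\label{tab:summary}
\end{table}

Several cases are not covered. The proof of Proposition~\ref{prop:sufficiency} is an induction on a finite set, and we do not know its counterpart for infinite lattices. We have also not treated operators that are non-symmetric or not full, such as the ultimate operators of~\cite{HB}. Finally, one may ask which dlps \emph{with} negation keep a three-valued stable model under all additions of normal rules. The argument of Corollary~\ref{cor:general} gives a sufficient condition, but an exact structural characterization remains open.

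\begin{thebibliography}{99}

\bibitem{AFW} M.~Alviano, W.~Faber, and S.~Woltran. Complexity of super-coherence problems in ASP. \emph{Theory and Practice of Logic Programming}, 14(3):339--361, 2014. arXiv:1212.5895.

\bibitem{Ame} G.~Amendola, T.~Eiter, M.~Fink, N.~Leone, and J.~Moura. Semi-equilibrium models for paracoherent answer set programs. \emph{Artificial Intelligence}, 234:219--271, 2016.

\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{Journal of the ACM}, 30(3):479--513, 1983.

\bibitem{CM} S.~A. Cook and P.~McKenzie. Problems complete for deterministic logarithmic space. \emph{Journal of Algorithms}, 8(3):385--394, 1987.

\bibitem{Dav} A.~C. Davis. A characterization of complete lattices. \emph{Pacific Journal of Mathematics}, 5:311--319, 1955.

\bibitem{DMT00} M.~Denecker, V.~Marek, and M.~Truszczy\'nski. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In \emph{Logic-Based Artificial Intelligence}, pages 127--144. Kluwer, 2000.

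\bibitem{DMT04} M.~Denecker, V.~Marek, and M.~Truszczy\'nski. Ultimate approximation and its application in nonmonotonic knowledge representation systems. \emph{Information and Computation}, 192(1):84--121, 2004.

\bibitem{Dix} J.~Dix. A classification theory of semantics of normal logic programs: I.~Strong properties. \emph{Fundamenta Informaticae}, 22(3):227--255, 1995.

\bibitem{EG} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: Propositional case. \emph{Annals of Mathematics and Artificial Intelligence}, 15:289--323, 1995.

\bibitem{Fro} R.~Fr\"oberg. On Stanley--Reisner rings. In \emph{Topics in Algebra, Part 2}, Banach Center Publications 26, pages 57--70, 1990.

\bibitem{Gav} F.~Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{Journal of Combinatorial Theory, Series B}, 16:47--56, 1974.

\bibitem{Gol} M.~C. Golumbic. \emph{Algorithmic Graph Theory and Perfect Graphs}. Academic Press, 1980.

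\bibitem{Hey} J.~Heyninck. Operator-based semantics for choice programs: is choosing losing? arXiv:2407.21556, 2024.

\bibitem{HAB} J.~Heyninck, O.~Arieli, and B.~Bogaerts. Non-deterministic approximation fixpoint theory and its application in disjunctive logic programming. arXiv:2211.17262, 2022. Our references to statements are to this version.

\bibitem{HB} J.~Heyninck and B.~Bogaerts. Non-deterministic approximation operators: ultimate operators, semi-equilibrium semantics and aggregates. arXiv:2305.10846, 2023.

\bibitem{KYH} S.~Killen, J.-H. You, and J.~Heyninck. An alternative theory of stable revision for nondeterministic approximation fixpoint theory and the relationships. \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 39(14), 2025.

\bibitem{PT} N.~Pelov and M.~Truszczy\'nski. Semantics of disjunctive programs with monotone aggregates: an operator-based approach. In \emph{Proceedings of NMR 2004}, pages 327--334, 2004.

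\bibitem{Prz} T.~C. Przymusinski. Stable semantics for disjunctive programs. \emph{New Generation Computing}, 9:401--424, 1991.

\bibitem{VG} A.~Van Gelder. The alternating fixpoint of logic programs with negation. \emph{Journal of Computer and System Sciences}, 47(1):185--221, 1993.

\bibitem{Wal} J.~W. Walker. Isotone relations and the fixed point property for posets. \emph{Discrete Mathematics}, 48:275--288, 1984.

\end{thebibliography}

\end{document}
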